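\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf On the number of switches in time series model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: A model is selected by minimizing a contrast with a penalty $\kappa_n$ per parameter, and the selection is repeated after each new observation. We study the total number $N$ of changes of the selected model. For a large class of time series and penalties of logarithmic order, $N$ has a Pareto-type tail, whose index and constant are computed. A series test for its moments is obtained. For a correctly specified likelihood and a competitor with one superfluous parameter, $\E N$ is finite if and only if $\sum n^{-1/2}e^{-\kappa_n}<\infty$. The BIC lies exactly at this threshold, with $P(N>x)\sim C/x$, while under the Hannan--Quinn penalty $N$ has no moment of positive order. The results apply to continuous valued and count processes.

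\section{Introduction}
A time series is observed progressively, and a model chosen for it can be revised each time an observation arrives. Strong consistency guarantees that these revisions eventually stop. We ask how many of them take place.

We work in the framework of Kengne (2022). Let $\Theta\subset\R^d$ be compact and let $\M$ be a family of subsets of $\{1,\dots,d\}$. The model $m\in\M$ has the nonempty parameter space $\Theta(m)=\Theta\cap\R^m$, where $\R^m=\{\theta:\theta_i=0\text{ for }i\notin m\}$. The true model $m^*\in\M$ is the support of the true parameter $\theta^*$. Given a contrast $\widehat\Phi_n(\theta)=\sum_{t=1}^n\widehat\varphi_t(\theta)$, where $\widehat\varphi_t$ is computed from the first $t$ observations, set
\[
\widehat C_n(m)=\min_{\theta\in\Theta(m)}\widehat\Phi_n(\theta)+\kappa_n|m|,\qquad \widehat m_n\in\underset{m\in\M}{\operatorname{argmin}}\ \widehat C_n(m),
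\]
ties being broken in any measurable way. When $\widehat\Phi_n$ is minus a log-likelihood, $\kappa_n=\frac12\log n$ gives the BIC of Schwarz (1978), and $\kappa_n=c\log\log n$, $c>1$, gives the criterion of Hannan and Quinn (1979). A \emph{switch} occurs at time $t$ if $\widehat m_{t+1}\ne\widehat m_t$. Let $N(I)$ be the number of switches at times in $I$, and put
\[
N=N([1,\infty)),\qquad N_n=N([1,n)).
\]

The literature on $\widehat m_n$ is mostly concerned with its convergence. Kengne (2022) obtains weak consistency when $\kappa_n\to\infty$, and strong consistency, hence $N<\infty$ a.s., when $\kappa_n/\log\log n$ is large enough. See also Bardet {\it et al.} (2020), Kengne (2021) and, for non-identifiable models, Mendes (2026). Lai and Lan (1976) and Hjort and Fenstad (1992) study the last time and the number of times that a random walk, or an estimator, lies beyond a boundary. These count errors rather than changes of decision. Changes of decision are a classical cost in learning theory (Kelly (2007)), and Leike and Hutter (2014) show that minimum description length over a countable class may never settle. The closest probabilistic works are those of Chung (1950), on the level crossings of a random walk, and Burdzy and San Mart\'in (1995), on Brownian local time along an iterated logarithm curve. We know of no earlier result on the tail or the moments of $N$, even for independent Gaussian observations.

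The present paper contains the following results.
\begin{itemize}
\item[(i)] For penalties of logarithmic order, an exact equivalent of $P(N>x)$ is established. The contrast need not be a likelihood, the models need not be nested, and no density or non-lattice condition is imposed.
\item[(ii)] A necessary and sufficient condition for $\E N^p<\infty$ is provided. It gives a frequentist characterization of the constant $\frac12$ in Schwarz's penalty, as the threshold for a finite expected number of switches.
\item[(iii)] The assumptions are checked, and the constants computed, for continuous valued and count autoregressions.
\end{itemize}
The heuristic behind (ii) is as follows, up to logarithmic factors. An overfitted model catches up with $m^*$ at a time of order $n$ with probability $e^{-\kappa_n}$. When it does, the two models exchange the lead about $\sqrt n$ times.

Section 2 contains the assumptions and the results. Sections 3 and 4 deal with affine causal models and count time series. The proofs are gathered in Section 5.

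\section{Assumptions and asymptotic results}
\subsection{Assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for the supremum norm on $\Theta$, $\|\cdot\|_p$ for the $L^p$ norm and $\partial^i$ for the $i$th derivative in $\theta$. Let $(\varepsilon_t)_{t\in\Z}$ be i.i.d.\ and $\F_t=\sigma(\varepsilon_i,i\le t)$. The function $\widehat\varphi_t$ is $\F_t$-measurable and approximates a stationary function $\varphi_t(\theta)=\varphi(\theta;\varepsilon_t,\varepsilon_{t-1},\dots)$.
\begin{enumerate}
\item[(\textbf{B1}):] $\Theta$ is convex, $\varphi_t$ and $\widehat\varphi_t$ are of class $C^3$, and $\E\|\partial^i\varphi_0\|_\Theta^p+\sup_t\E\|\partial^i\widehat\varphi_t\|_\Theta^p<\infty$ for $i\le3$ and all $p$.
\item[(\textbf{B2}):] For $i\le2$ and every $A>0$, uniformly in $\theta$,
\[
\E\big|\partial^i\widehat\varphi_t(\theta)-\partial^i\varphi_t(\theta)\big|+\E\big|\partial^i\varphi_t(\theta)-\E[\partial^i\varphi_t(\theta)\mid\varepsilon_1,\dots,\varepsilon_t]\big|=O(t^{-A}).
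\]
\item[(\textbf{B3}):] $\theta^*$ is interior to $\Theta$ and is the unique minimizer of $\E\varphi_0$. The score $s_t=-\partial\varphi_t(\theta^*)$ satisfies $\E[s_t|\F_{t-1}]=0$. The matrices $F=\E\,\partial^2\varphi_0(\theta^*)$ and $G=\E\,s_0s_0^\top$ are positive definite.
\item[(\textbf{B4}):] $\M$ is stable under intersection and $\M^+=\{m\in\M:m\supsetneq m^*\}$ is not empty.
\item[(\textbf{B5}):] $\kappa_n\to\infty$ and $n(\kappa_{n+1}-\kappa_n)\to a\in[0,\infty)$.
\end{enumerate}

\begin{rmrk}
(\textbf{B1})--(\textbf{B3}) are stronger than the conditions of Kengne (2022), because events of polynomially small probability have to be evaluated. Nested families, grids of orders and the family of all subsets are stable under intersection. (\textbf{B5}) holds with $a=\frac12$ for the BIC and with $a=0$ for the Hannan--Quinn criterion.
\end{rmrk}

\subsection{Asymptotic results}
For $m\supseteq m^*$, let $d_m=|m|-|m^*|$ and let $E_m$ be the $F$-orthogonal complement of $\R^{m^*}$ in $\R^m$. For $m\in\M^+$, consider the $d_m$ eigenvalues of the quadratic form $G$ relative to $F$ on $E_m$. The largest is
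\[
\lambda_m=\max_{h\in E_m\setminus\{0\}}\frac{h^\top Gh}{h^\top Fh}.
\]
Let $H_m$ be its eigenspace, and let $du$ be the uniform probability on the $G$-sphere $U_m=\{u\in H_m:u^\top Gu=1\}$. Put $w_m=\prod(1-\lambda/\lambda_m)^{-1/2}$, the product being over the eigenvalues $\lambda<\lambda_m$, with multiplicity.

Set $c^*=\max_{m\in\M^+}\lambda_m/d_m$, and call \emph{critical} the models which attain this maximum. Let $r$ be the largest value of $\dim H_m$ among critical models, and $\M^\circ$ the set of critical models with $\dim H_m=r$. Finally, put
\[
k_n=\kappa_n/c^*,\qquad \alpha=2a/c^*,\qquad \beta(u)=\E|u^\top s_0|.
\]
The first theorem gives the tail of the number of switches.

\begin{thm}\label{th1}
Assume (\textbf{B1})--(\textbf{B5}) with $a>0$. Then, as $n\to\infty$,
\[
P\Big(N>\sqrt{2n/k_n}\Big)\sim C^*k_n^{r/2}e^{-k_n},\qquad C^*=\frac{2\Gamma(\alpha)}{\Gamma(r/2)}\sum_{m\in\M^\circ}w_m\int_{U_m}\beta(u)^\alpha\,du .
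\]
In particular, if $\kappa_n=a\log n$, then $P(N>x)\sim2^{\alpha/2}C^*(\alpha\log x)^{(r-\alpha)/2}x^{-\alpha}$ as $x\to\infty$.
\end{thm}
The constant involves the first absolute moment of the score, so it is not determined by the Gaussian limit of the contrast. The next theorem also covers the case $a=0$.

\begin{thm}\label{th2}
Assume (\textbf{B1})--(\textbf{B5}). For every $p>0$,
\[
\E N^p<\infty\iff\sum_n n^{p/2-1}\kappa_n^{(r-p)/2}e^{-\kappa_n/c^*}<\infty .
\]
In particular, if $a=0$, then $\E N^p=\infty$ for all $p>0$.
\end{thm}

Let $\M_1=\{m\in\M^+:d_m=1\}$. For $m\in\M_1$ we have $U_m=\{\pm u_m\}$, and $u_m^\top s_t$ is the standardized efficient score of the superfluous parameter. The following corollary applies to correctly specified likelihoods, for which $G=F$.

\begin{cor}\label{cor}
Assume (\textbf{B1})--(\textbf{B5}), $\M_1\neq\emptyset$, and that the forms $G$ and $F$ agree on each $E_m$.
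\begin{enumerate}
\item $\E N<\infty$ if and only if $\sum_n n^{-1/2}e^{-\kappa_n}<\infty$.
\item If $\kappa_n=\frac12\log n$, then, with $\bar\beta=\sum_{m\in\M_1}\beta(u_m)$,
\[
P(N>x)\sim\sqrt{8/\pi}\;\frac{\bar\beta}{x}\qquad\text{and}\qquad \E N_n\sim\sqrt{2/\pi}\;\bar\beta\log n .
\]
\end{enumerate}
\end{cor}
Thus the penalty $\frac12\log n+b\log\log n$ gives a finite mean exactly when $b>1$. When the BIC is used to decide whether the mean of a Gaussian sample vanishes, and it does, $P(N>x)\sim4/(\pi x)$.

\section{Application to affine causal models with covariates}
Consider the class of Diop and Kengne (2022),
\[
Y_t=M^t_{\theta^*}\zeta_t+f^t_{\theta^*},\qquad X_t=g(X_{t-1},X_{t-2},\dots;\eta_t).
\]
Here $M^t_\theta$ and $f^t_\theta$ are functions of $\theta$ and of $(Y_{t-k},X_{t-k})_{k\ge1}$, the $\varepsilon_t=(\zeta_t,\eta_t)$ are i.i.d., $\E\zeta_0=0$ and $\E\zeta_0^2=1$. With $H^t_\theta=(M^t_\theta)^2$, take
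\[
\varphi_t(\theta)=\tfrac12\big\{(Y_t-f^t_\theta)^2/H^t_\theta+\log H^t_\theta\big\},
\]
and obtain $\widehat\varphi_t$ by setting the unobserved values to zero. We make the following assumptions.
\begin{itemize}
\item $(Y_t,X_t)$ is a stationary causal solution with moments of all orders, and $\Theta$ is convex.
\item $f_\theta$, $M_\theta$ and their first three $\theta$-derivatives are continuous in $\theta$ and Lipschitz in the past, uniformly in $\theta$, with geometrically decaying coefficients. Moreover $H_\theta$ is bounded away from zero, and $g$ is Lipschitz in $L^1$ with geometrically decaying coefficients.
\item $\sum_k\alpha_k(g)<1$ and $\sum_k\{\alpha_{k,Y}(f_{\theta^*})+\E|\zeta_0|\,\alpha_{k,Y}(M_{\theta^*})\}<1$, where $\alpha_k(g)$ and $\alpha_{k,Y}$ are the Lipschitz coefficients in $X_{t-k}$ and $Y_{t-k}$ respectively.
\item $\theta^*$ is interior and identifiable, and $F$ and $G$ are positive definite.
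\end{itemize}
H\"older's inequality gives (\textbf{B1}), and (\textbf{B3}) is the usual property of the Gaussian quasi likelihood. For (\textbf{B2}), let $(Y',X')$ be the solution obtained by resampling $(\varepsilon_i)_{i\le0}$. The bounded sequences $\E|X_t-X'_t|$ and then $\E|Y_t-Y'_t|$ satisfy, for $t\ge1$, an inequality $u_t\le\sum_k\alpha_ku_{t-k}+C\rho^t$, where $\rho<1$ can be chosen so that $\sum_k\alpha_k\rho^{-k}<1$. By induction they are $O(\rho^t)$. The Lipschitz conditions and H\"older's inequality then give (\textbf{B2}) at a geometric rate.

\medskip\noindent(i) \emph{Order of an autoregression.} Let $Y$ be a causal AR($p^*$) process whose noise has moments of all orders. The coupling bound then holds without the contraction condition. Let the competing orders be $0,\dots,p_{\max}$, with $p_{\max}>p^*$ and unknown noise variance. Then $G=F$ on each $E_m$, whatever the law of the noise. Corollary \ref{cor} holds with $\bar\beta=\E|\zeta_0|\,\E|V|/\|V\|_2$, where $V$ is the residual of the linear regression of $Y_0$ on $Y_1,\dots,Y_{p^*}$. For Gaussian noise $\bar\beta=2/\pi$, so the BIC satisfies
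\[
P(N>x)\sim\frac{2(2/\pi)^{3/2}}{x},\qquad \E N_n\sim(2/\pi)^{3/2}\log n ,
\]
regardless of $p^*$, $p_{\max}$ and the coefficients.

\medskip\noindent(ii) \emph{Volatility models.} If $f_\theta=0$, then $G=\frac12(\E\zeta_0^4-1)F$. If also $\M_1\ne\emptyset$, the number of switches of the BIC has tail index $2/(\E\zeta_0^4-1)$, and its mean is finite if and only if $\E\zeta_0^4<3$. An example is $\log H^t_\theta=\theta_1+\sum_{j=1}^{d-1}\theta_{j+1}\tanh Y_{t-j}$. Since $\theta^*$ must be interior, vanishing ARCH coefficients under a positivity constraint are not covered.

\section{Application to observation-driven count time series}
Let $Y_t=\Xi(\Lambda_t(\theta^*),\varepsilon_t)$ be a vector of counts, where $\Lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots)$ and $\E\,\Xi(\Lambda,\varepsilon_0)=\Lambda$. Suppose that $\Xi_i$ depends on $\Lambda$ only through $\Lambda_i$, and is nondecreasing in it. This covers Poisson, binomial and negative binomial marginals joined by any fixed copula. We use the Poisson quasi likelihood
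\[
\varphi_t(\theta)=\sum_i\big\{\Lambda_{t,i}(\theta)-Y_{t,i}\log\Lambda_{t,i}(\theta)\big\}.
\]
Impose on $Y$, $\Theta$, $f_\theta$, $\theta^*$, $F$ and $G$ the conditions of Section 3, with the components of $f_\theta$ bounded away from zero and the $\ell^1$-Lipschitz coefficients of $f_{\theta^*}$ summing to less than one. By monotonicity, $\E|\Xi_i(\Lambda,\varepsilon_0)-\Xi_i(\Lambda',\varepsilon_0)|=|\Lambda_i-\Lambda'_i|$. The argument of Section 3 therefore gives (\textbf{B1})--(\textbf{B3}).

Suppose that $\M_1\neq\emptyset$, and let $\Sigma_t=\operatorname{Cov}(Y_t|\F_{t-1})-\operatorname{diag}\Lambda_t(\theta^*)$. Then $G-F=\E[J_0^\top\Sigma_0J_0]$, where $J_0=(\operatorname{diag}\Lambda_0)^{-1}\partial\Lambda_0$ is evaluated at $\theta^*$. If $\Sigma_0$ is a.s.\ negative definite (underdispersion), then $c^*<1$ and the BIC has $\E N<\infty$. If $\Sigma_0$ is a.s.\ nonnegative definite, then $\E N=\infty$. If $\Sigma_0=0$, Corollary \ref{cor} applies.

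\begin{rmrk}
Lattice scores require no correction. For i.i.d.\ Poisson variables with mean $1+\theta$, $\theta^*=0$ and $\M=\{\emptyset,\{1\}\}$, the score is integer valued and the corollary holds with $\bar\beta=2/e$. The slow motion of the selection boundary averages out the lattice; see Lemma \ref{lcross}.
\end{rmrk}

\section{Proofs of the main results}
\subsection{Notation and main lemmas}
Put $x_n=\sqrt{2n/k_n}$, $p_n=k_n^{r/2}e^{-k_n}$ and $\pi_n=p_n/k_n$. By (\textbf{B5}), $\kappa_n=(a+o(1))\log n$, and these three sequences are regularly varying with indices $\frac12$, $-\frac\alpha2$ and $-\frac\alpha2$.

Fix $B\ge1$, let $n\to\infty$, and consider times $t\in[n/B,2Bn]$. The positive constants $c,C$ may depend on the fixed parameters of each statement. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. Set
\[
\ell=\lfloor\sqrt n\rfloor,\qquad\mu=\sqrt{\kappa_n/n},\qquad\sigma=\mu\sqrt\ell,\qquad g=\lfloor n^{1/10}\rfloor .
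\]
Starting from $\lceil n/B\rceil$, cut time into \emph{blocks} of $\ell$ steps. A \emph{window} consists of $\lceil\sigma^{-2}\rceil$ consecutive blocks, hence of about $n/\kappa_n$ steps. A \emph{group} consists of $T$ consecutive windows, where $T$ is a fixed integer.

We first truncate the scores. Let $s'_t=\E[s_t|\varepsilon_{t-g+1},\dots,\varepsilon_t]$, $s''_t=s'_t\ind_{\{|s'_t|\le g\}}$ and $\bar s_t=s''_t-\E[s''_t|\F_{t-1}]$. The $\bar s_t$ are stationary martingale differences, are bounded by $2g$, and each depends on $g$ innovations. By interpolation, (\textbf{B2}) holds in every $L^p$, so that $\|\bar s_t-s_t\|_p=O(n^{-A})$ for all $p,A$. Put $S_t=\bar s_1+\dots+\bar s_t$.

Up to an error $O(g^2)=o(\sqrt\ell)$, the process $(S_{t+j}-S_t)_{j\ge0}$ is independent of $\F_t$. Hence, over $J\ge\ell$ steps, the martingale invariance principle with covariance $G$ and the bound
\begin{equation}\label{burk}
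\E\big[\max\nolimits_{j\le J}|S_{t+j}-S_t|^p\,\big|\,\F_t\big]\le CJ^{p/2}
\end{equation}
hold conditionally on $\F_t$, uniformly in the past.

For $m\supseteq m^*$, let $F_m^-$ be the inverse of the $m\times m$ block of $F$, completed by zeros, and let $\Pi_m=F_m^--F_{m^*}^-$. Then $\Pi_mz$ is the $F$-orthogonal projection of $F^{-1}z$ on $E_m$. Define
\[
D_t(m)=\widehat C_t(m^*)-\widehat C_t(m),\quad Q_t(m)=\frac{S_t^\top\Pi_mS_t}{2t}-d_m\kappa_t,\quad h_t(m)=\frac{\Pi_mS_t}{t},\quad b_t(m)=\frac{S_t^\top\Pi_mS_t}{2t^2}.
\]
With the seminorm $|z|_*=\max_{m\in\M^+}\{z^\top\Pi_mz/(2d_m)\}^{1/2}$, let $y_t=\mu(|S_t|_*-\sqrt{t\kappa_t})$. The block starting at $t$ is \emph{active} if $y_t\ge-1$. A window or a group is active if it contains an active block.

The three lemmas below are proved in Section \ref{slem}.

\begin{lem}\label{lexp}
Let $R_t=C_0n^{-1}(\ell+\max_{j\le\ell}|S_{t+j}-S_t|^2)$, with $C_0$ large enough. There is an event $\Omega_n$ with negligible complement on which, for all $t$, all $0\le j\le\ell$ and all $m\supseteq m^*$, we have $\widehat m_t\supseteq m^*$, $|D_t(m)-Q_t(m)|\le n^{-1/3}$, $Q_{t+j}(m)-Q_t(m)=o(1)$ and
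\begin{equation}\label{lin}
\big|D_{t+j}(m)-D_t(m)-h_t(m)^\top(S_{t+j}-S_t)+jb_t(m)\big|\le R_t .
\end{equation}
On $\Omega_n$, switches occur only in active blocks.
\end{lem}

\begin{lem}\label{lgauss}
\begin{enumerate}
\item If $a>0$, then for each $A$ there is $K$ such that $P(\max_t|S_t|>K\sqrt{n\kappa_n})=O(n^{-A})$.
\item For $j\ge0$, the probability that a given window and some window at least $j$ places later are both active is at most $C\pi_ne^{-cj}$.
\item For the group starting at $t$, $\lim_{y\to\infty}\limsup_n\pi_n^{-1}P(\text{the group is active},\ |y_t|>y)=0$.
\item Let $m\in\M^+$. On each set $[-y,y]\times\R^d$, the measures $\pi_t^{-1}P\big((Q_t(m)/\lambda_m,\,S_t/\sqrt{2tk_t})\in\cdot\big)$ converge weakly. The limit is zero if $m\notin\M^\circ$. Otherwise it is the image of $w_m\Gamma(r/2)^{-1}e^{-x}dx\,du$ under $(x,u)\mapsto(x,Gu)$.
\item If $m$ is critical and $u\in U_m$, then $\Pi_mGu=\lambda_mu$, and $(Gu)^\top\Pi_{m'}Gu<c^*d_{m'}$ for all $m'\in\M^+\setminus\{m\}$.
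\end{enumerate}
\end{lem}

Let $W$ be a standard Brownian motion, and let $\mathcal L^x_\tau$ be the occupation density at $0$, up to time $\tau$, of the process $x+\sqrt2W_\tau-\tau$. Put $J(\tau,v)=\int_\R e^{-x}P(\mathcal L^x_\tau>v)\,dx$.

\begin{lem}\label{lmain}
\begin{enumerate}
\item If $a>0$, then $\E N([n,2n))^q\le Cx_n^qp_n$ for each integer $q\ge1$.
\item Let $\mathcal G$ be a group starting at $t$, with $t/n\to\gamma$. For $z>0$,
\[
\frac{P(N(\mathcal G)>zx_n)}{\pi_n}\longrightarrow\gamma^{-\alpha/2}\sum_{m\in\M^\circ}\frac{w_m}{\Gamma(r/2)}\int_{U_m}J\Big(\frac T{c^*\gamma},\frac z{\beta(u)\sqrt\gamma}\Big)du .
\]
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem \ref{th1}}
We use the double sum method of Pickands (1969).

\medskip\noindent(i) \emph{Early and late switches.} Take an integer $q>\alpha$, so that $x_np_n^{1/q}$ has a positive index of regular variation. Lemma \ref{lmain}.1 and Minkowski's inequality over dyadic intervals give the first of the bounds
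\begin{equation}\label{el}
\E N_n^q\le Cx_n^qp_n,\qquad P(N\ne N_n)\le Cp_n .
\end{equation}
The interval $[n,2n)$ meets $O(\kappa_n)$ windows. By Lemmas \ref{lexp} and \ref{lgauss}.2, it contains a switch with probability $O(p_n)$, and a dyadic sum gives the second bound. Hence, for $\eta>0$ and with $C$ independent of $B$,
\begin{equation}\label{el2}
\limsup_n p_n^{-1}\Big\{P\big(N([1,n/B))>\eta x_n\big)+P\big(N([Bn,\infty))>0\big)\Big\}\le C\eta^{-q}B^{-(q-\alpha)/2}+CB^{-\alpha/2}.
\end{equation}

\noindent(ii) \emph{The function $J$.} The process $\sqrt2W_\tau-\tau$ has total occupation density at $0$ exponentially distributed, with mean $\int_0^\infty(4\pi\tau)^{-1/2}e^{-\tau/4}d\tau=1$. Let $\mathcal H(\tau)$ be the integral, against $e^{-x}dx$, of the probability that the process started at $x$ hits $0$ before time $\tau$. Then
\[
\mathcal H(\tau)=\E\exp\Big(\sup_{\tau'\le\tau}(\sqrt2W_{\tau'}-\tau')\Big)+O(1)\sim\tau ,
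\]
by the explicit law of this supremum (Pickands' constant equals $1$). The strong Markov property gives, for $\tau'<\tau$,
\[
\mathcal H(\tau-\tau')P(\mathcal L^0_{\tau'}>v)\le J(\tau,v)\le\mathcal H(\tau)e^{-v}.
\]
Thus $J(\tau,v)\le C(1+\tau)$ and $J(\tau,v)/\tau\to e^{-v}$ as $\tau\to\infty$.

\medskip\noindent(iii) \emph{The interval $[n/B,Bn)$.} It contains $O(\kappa_n/T)$ groups. A last incomplete group is active with probability $O(T\pi_n)=o(p_n)$ and can be ignored. By Lemma \ref{lgauss}.2, the probability that a given group and some later group are both active is at most $C\pi_n\sum_{j\ge1}e^{-cj}$, uniformly in $T$. If $i\ge2$ groups are active, then $i-1\ge i/2$ of them precede an active group. Therefore
\[
\Big|P\big(N([n/B,Bn))>zx_n\big)-\sum_{\mathcal G}P(N(\mathcal G)>zx_n)\Big|\le\big(C/T+o(1)\big)p_n .
\]
The starting points of the groups, divided by $n$, have spacing equivalent to $T/(c^*k_n)$. By Lemma \ref{lmain}.2, the sum over $\mathcal G$, divided by $p_n$, is asymptotically a Riemann sum. Letting $n\to\infty$ and then $T\to\infty$, and using (ii), we obtain
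\[
\frac{P(N([n/B,Bn))>zx_n)}{p_n}\longrightarrow\sum_{m\in\M^\circ}\frac{w_m}{\Gamma(r/2)}\int_{U_m}\int_{1/B}^B\gamma^{-\alpha/2-1}e^{-z/(\beta(u)\sqrt\gamma)}\,d\gamma\,du .
\]
As $B\to\infty$, the inner integral tends to $2\Gamma(\alpha)(\beta(u)/z)^\alpha$, so the right side tends to $C^*z^{-\alpha}$. The choice $z=1$ gives $\liminf P(N>x_n)/p_n\ge C^*$. The choice $z=1-\eta$ and (\ref{el2}) give $\limsup P(N>x_n)/p_n\le C^*(1-\eta)^{-\alpha}$, and $\eta$ is arbitrary.

If $\kappa_n=a\log n$, then $e^{-k_n}=(x_n^2k_n/2)^{-\alpha/2}$, $k_n\sim\alpha\log x_n$ and $x_{n+1}/x_n\to1$. This proves the last assertion.\fin

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}
We have $\E N^p<\infty$ if and only if $\sum_jx_{2^j}^pP(N>x_{2^j})<\infty$. If $a>0$, Theorem \ref{th1} and regular variation make this equivalent to $\sum_nx_n^pp_n/n<\infty$, which is the announced condition. If $a=0$, the series diverges because $\kappa_n=o(\log n)$. Lemma \ref{lmain}.2 then gives $P(N>x_n)\ge c\pi_n=n^{-o(1)}$, while $x_n=n^{1/2-o(1)}$. Hence $\E N^p=\infty$.

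Under the assumptions of the corollary, $\lambda_m=w_m=c^*=r=1$ and $\M^\circ=\M_1$. The series test and the tail follow from the two theorems. For the BIC, $x_np_n=\sqrt2$, and (\ref{el}) with $q=2$ gives
\[
\E|N_n-\min(N,x_n)|\le\E N_n^2/x_n+x_nP(N\neq N_n)=O(1).
\]
Integrating the tail gives $\E\min(N,x_n)\sim\sqrt{8/\pi}\,\bar\beta\log x_n\sim\sqrt{2/\pi}\,\bar\beta\log n$.\fin

\subsection{Proofs of the lemmas}\label{slem}
\noindent{\bf Proof of Lemma \ref{lexp}.}
Let $\epsilon=1/100$ and $i\le2$. Decompose the centred $\partial^i\varphi_j(\theta)$ along the projections $\E[\cdot|\F_{j-k}]-\E[\cdot|\F_{j-k-1}]$, $k\ge0$, and apply Burkholder's inequality for each $k$. By (\textbf{B2}), the sums
\[
\sum_{t<j\le t'}\big(\partial^i\widehat\varphi_j(\theta)-\E\,\partial^i\varphi_0(\theta)\big)
\]
are $O(\sqrt{t'-t})$ in every $L^p$. Apply Markov's inequality and a union bound over $0\le t<t'\le3Bn$ and over an $n^{-2}$-net of $\Theta$. Outside a negligible event, $\|\partial^i\widehat\varphi_j\|_\Theta\le n^\epsilon$ for $i\le3$, and the above sums are bounded by $n^\epsilon\sqrt{t'-t}$ for all $\theta$. We may also require that $\partial\widehat\Phi_t(\theta^*)=-S_t+O(n^\epsilon)$, and that $|\partial\widehat\varphi_j(\theta^*)+\bar s_j|\le n^{-2}$ for $j\ge n/B$. This defines $\Omega_n$.

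On $\Omega_n$, $\widehat\Phi_t/t$ is uniformly close to $\E\varphi_0$, so the models $m\not\supseteq m^*$ are rejected. For $m\supseteq m^*$, the minimizer $\theta^*+\delta_t$ on $\Theta(m)$ lies in a ball around $\theta^*$ on which $\partial^2\widehat\Phi_t\ge cnI$. Hence $\delta_t=O(n^{-1/2+\epsilon})$, and Taylor's formula gives
\[
\delta_t=\frac{F_m^-S_t}t+O(n^{-1+2\epsilon}),\qquad\widehat\Phi_t(\theta^*+\delta_t)-\widehat\Phi_t(\theta^*)=-\frac{S_t^\top F_m^-S_t}{2t}+O(n^{-1/2+3\epsilon}).
\]
This proves the bound on $D_t-Q_t$.

Let $\Delta=S_{t+j}-S_t$, so that $\Delta=O(n^{1/4+\epsilon})$ and $Q_{t+j}-Q_t=o(1)$. The gradient of $\widehat\Phi_{t+j}$ along $\R^m$ at $\theta^*+\delta_t$ has norm at most $|\Delta|+O(n^{2\epsilon})$. By strong convexity,
\[
0\le\widehat\Phi_{t+j}(\theta^*+\delta_t)-\min_{\Theta(m)}\widehat\Phi_{t+j}\le C(|\Delta|^2+n^{4\epsilon})/n .
\]
Moreover, by Taylor's formula,
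\[
\sum_{t<i\le t+j}\big\{\widehat\varphi_i(\theta^*+\delta_t)-\widehat\varphi_i(\theta^*)\big\}=-\frac{S_t^\top F_m^-\Delta}t+\frac{jS_t^\top F_m^-S_t}{2t^2}+O(n^{-3/4+4\epsilon}).
\]
Subtract these relations for $m$ and $m^*$, and use $\kappa_{t+j}-\kappa_t=O(\ell/n)$. This gives (\ref{lin}).

Finally, a switch in the block starting at $t$ requires $D_{t+j}(m)\ge0$ for some $m\in\M^+$ and $j\le\ell$. Then $Q_t(m)\ge-o(1)$, so $y_t\ge-1$.\fin

\noindent{\bf Proof of Lemma \ref{lgauss}.}
Write $\Pi_m=\sum_i\lambda_{m,i}u_{m,i}u_{m,i}^\top$, where $(u_{m,i})$ is a $G$-orthonormal eigenbasis of $E_m$. We begin with 5. The identity $\Pi_mGu=\lambda_mu$ is immediate. Also $(Gu)^\top\Pi_{m'}Gu\le\lambda_{m'}\le c^*d_{m'}$, and equality throughout forces $m'$ to be critical and $u\in H_{m'}$. In that case $u\in E_{m\cap m'}$. By (\textbf{B4}), $m\cap m'\in\M^+$, and $\lambda_{m\cap m'}\ge\lambda_m=\lambda_{m'}$. The maximality of $c^*$ gives $d_{m\cap m'}\ge d_m=d_{m'}$, that is, $m=m'$.

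For the other assertions we use Theorem 2 of G\"otze and Zaitsev (2011). If $Z_1,\dots,Z_k$ are i.i.d.\ centred vectors in $\R^d$ and $p\ge2$, they can be coupled with i.i.d.\ centred Gaussian vectors $Z'_i$ of the same covariance so that
\[
\E\max_{j\le k}\Big|\sum_{i\le j}(Z_i-Z_i')\Big|^p\le Ck\,\E|Z_1|^p .
\]
Here $C$ depends only on $p$, $d$ and the condition number of the covariance. Apply this to the i.i.d.\ vectors $S_{(i+1)\ell}-S_{i\ell+g}$. The omitted increments contribute $O(\sqrt{gn/\ell})=O(n^{3/10})$ in $L^p$. The coupling error and the oscillations over $\ell$ steps contribute $O(n^{1/4+1/(2p)})$. So, for each $A$, there is a Brownian motion $\widetilde S$ with covariance $G$ such that
\[
P\big(\max\nolimits_t|S_t-\widetilde S_t|>n^{1/3}\big)=O(n^{-A}).
\]
Assertion 1 follows. An error $n^{1/3}$ changes $y_t$ and $Q_t(m)$ by $o(1)$ on $\Omega_n$. We may therefore prove 2--4 for $\widetilde S$, with the activity threshold lowered to $-2$.

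For critical $m$, we now have $Q_t(m)/\lambda_m=V_1+V_2-k_t$, where $V_1$ comes from the coordinates in $H_m$ and $V_2$ from the others. The variable $V_1$ has a gamma law of shape $\frac12\dim H_m$. The direction of the coordinates in $H_m$ is uniform. These two objects and the remaining $G$-orthogonal coordinates are independent. Finally $\E e^{V_2}=w_m$ and $\E e^{(1+c)V_2}<\infty$. Conditioning on the remaining coordinates and using the gamma density proves 4; non-critical models contribute $O(e^{-(1+c)k_t})$. The same computation gives $P(|\widetilde S_t|_*^2>c^*tz)\le C(1+z)^{r/2-1}e^{-z}$ for $z\ge0$, whence
\begin{equation}\label{gt}
P(y_t>y)\le C\pi_n\exp(-cy^++Cy^-),\qquad y\in\R .
\end{equation}
By (\textbf{B5}), for $t\le t'$,
\begin{equation}\label{inc}
y_{t'}\le y_t+C\mu|\widetilde S_{t'}-\widetilde S_t|-c_1\mu^2(t'-t).
\end{equation}
Over a group starting at $t$, the maximum of $\mu|\widetilde S_{t'}-\widetilde S_t|$ is independent of $y_t$ and has Gaussian tails, uniformly in $n$. Conditioning on it and applying (\ref{gt}) proves 3. It also shows that the maximum $\bar y$ of $y_t$ over the block starts of a window satisfies $P(\bar y\ge y)\le C\pi_ne^{-cy}$ for $y\ge-2$. This proves 2 for $j\le1$.

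Let $j\ge2$, and let $t$ be the last block start of the window. By (\ref{inc}), the event in 2 implies that $\bar y>c_1j/4$, or that $\bar y\ge-2$ and
\[
\sup_{t'-t\ge(j-1)\mu^{-2}}\big\{C\mu|\widetilde S_{t'}-\widetilde S_t|-c_1\mu^2(t'-t)\big\}\ge-2-c_1j/4 .
\]
The last event is independent of $\bar y$ and has probability at most $Ce^{-cj}$.\fin

The proof of Lemma \ref{lmain} requires the number of crossings within one block. Let $u^\top Gu=1$ and $y,\varrho\in\R$. Put $\xi_j=u^\top\bar s_j$ and $z_j=y+u^\top S_j-\varrho j$, and for $\eta\in\R$ let
\[
\mathcal N(\eta)=\#\big\{0\le j<\ell:\ |z_j+\xi_{j+1}/2|\le|\xi_{j+1}|/2+\eta\big\}.
\]
This counts the segments from $z_j$ to $z_j+\xi_{j+1}$ which contain $0$ once they are lengthened by $\eta$ at both ends (shortened, if $\eta<0$). Define
\[
\psi(x)=\int_0^1(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)}d\tau=\E|x+W_1|-|x| .
\]

\begin{lem}\label{lcross}
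The following hold uniformly in $u$, $y$, $\varrho$ and the past.
\begin{enumerate}
\item For $\eta\ge0$ and each integer $q\ge1$, $\E[\mathcal N(\eta)^q|\F_0]\le C(1+\eta)^q\ell^{q/2}$.
\item For fixed $\eta\in[-1,1]$ and $c\mu\le\varrho\le C\mu$,
\[
\ell^{-1/2}\,\E[\mathcal N(\eta)|\F_0]=\E\big(|u^\top s_0|+2\eta\big)^+\,\psi(y/\sqrt\ell)+o(1).
\]
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lmain}.}
(i) \emph{One block.} Consider a stretch of $I\le T\lceil\sigma^{-2}\rceil$ consecutive blocks, starting at times $t_i=t_0+i\ell$. Fix two distinct models $m,m'\supseteq m^*$ of $\M$. Write $D_t=D_t(m)-D_t(m')$, and define $Q_t,h_t,b_t$ in the same way. Let $v_t=(h_t^\top Gh_t)^{1/2}$.

Given a large $K$, call $t_i$ \emph{regular} if $\max_{i'\le i}|S_{t_{i'}}|\le K\sqrt{n\kappa_n}$ and $v_{t_i}\ge\mu/K$. Whenever $|S_t|\le K\sqrt{n\kappa_n}$, we have $v_t\le C\mu$, $|b_t|\le C\mu^2$ and, by direct expansion,
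\begin{equation}\label{Qinc}
Q_{t+\ell}-Q_t=\Delta_t-\ell b_t+O(R_t),\qquad\Delta_t=h_t^\top(S_{t+\ell}-S_t).
\end{equation}
By (\ref{burk}), the conditional $L^p$ norms of $R_t$ are $O(\ell/n)=o(\sigma^2)$.

At a regular $t$, let $\widetilde D_t$ be the point of $[Q_t-2n^{-1/3},Q_t+2n^{-1/3}]$ nearest to $D_t$; it equals $D_t$ on $\Omega_n$. Form $\mathcal N$ from the scores following time $t$, with
\[
u=h_t/v_t,\qquad y=\widetilde D_t/v_t,\qquad\varrho=b_t/v_t .
\]
Put $\nu_t^\pm=\mathcal N(\pm\eta_t)$, where $\eta_t=(3R_t+|b_t|)/v_t$, and $\rho_t=(1+|Q_t|/\sigma)^{-1}$. At the other block starts put $\nu_t^\pm=\rho_t=0$. By (\ref{lin}), on $\Omega_n$ and for regular $t$,
\begin{equation}\label{sand}
\nu_t^-\le\#\{j<\ell:D_{t+j}D_{t+j+1}<0\}\le\#\{j<\ell:D_{t+j}D_{t+j+1}\le0\}\le\nu_t^+ .
\end{equation}

The conditional $L^p$ norms of $\eta_t$ are $O(\kappa_n^{-1/2})$. Split according to the integer part of $\eta_t$, and apply Lemma \ref{lcross}.1 and the Cauchy--Schwarz inequality. This gives $\E[(\nu^+_t)^{2q}|\F_t]\le C\ell^q$. Next, $\nu_t^+>0$ requires $|y|\le C\max_{j\le\ell}|S_{t+j}-S_t|+|\varrho|\ell+\eta_t$. Since $n^{-1/3}=o(\sigma)$, this has conditional probability at most $C\rho_t^6$. Hence
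\begin{equation}\label{bm}
\E[(\nu_t^+)^q|\F_t]\le C\ell^{q/2}\rho_t^3 .
\end{equation}
If moreover $b_t\ge c\mu^2$, apply Lemma \ref{lcross}.2 with a small fixed $\pm\eta$, and let $\eta\to0$. We obtain
\begin{equation}\label{bmean}
\E[\nu_t^\pm|\F_t]=\sqrt\ell\,\Big\{\beta(h_t/v_t)\,\psi\Big(\frac{Q_t}{v_t\sqrt\ell}\Big)+o(1)\rho_t^2\Big\},
\end{equation}
because the error in the braces is both $o(1)$ and $O(\rho_t^3)$.

\medskip\noindent(ii) \emph{One stretch.} Let $f$ be an even function with $f''(x)=\sigma^{-1}(1+|x|/\sigma)^{-2}$. It is convex and $1$-Lipschitz. Stop at the first $t_i$ with $|S_{t_i}|>K\sqrt{n\kappa_n}$. Before this time,
\[
\E[f(Q_{t+\ell})-f(Q_t)|\F_t]\ge c\sigma\rho_t^2-C\sigma^2 .
\]
Indeed, by (\ref{Qinc}), replacing $Q_{t+\ell}$ by $Q_t+\Delta_t$ costs $O(\sigma^2)$. At a non-regular $t$, we then use Jensen's inequality. At a regular $t$, the Taylor remainder is at least $\frac12\sigma^{-1}\rho_t^2\Delta_t^2(1+|\Delta_t|/\sigma)^{-2}$, and $\Delta_t/\sigma$ is conditionally close in law to a nondegenerate normal variable.

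By (\ref{Qinc}), the total increment of the stopped sequence $(Q_{t_i})$ is bounded in conditional $L^1$. Summing the previous inequality therefore gives
\begin{equation}\label{occ}
\E\Big[\sum_{i\le i'<I}\rho_{t_{i'}}^2\,\Big|\,\F_{t_i}\Big]\le C/\sigma .
\end{equation}
With (\ref{bm}), this yields $\E[\sum_{i'\ge i}(\nu^+_{t_{i'}})^q|\F_{t_i}]\le C\sigma^{q-1}\mu^{-q}$ for every $q\ge1$. Expanding the $q$th power of the sum and conditioning successively, we get
\begin{equation}\label{wm}
\E\Big[\Big(\sum_{i<I}\nu_{t_i}^+\Big)^q\,\Big|\,\F_{t_0}\Big]\le C\mu^{-q}.
\end{equation}

\noindent(iii) \emph{Proof of 1.} Take $B=2$. By Lemma \ref{lgauss}.1 and the trivial bound $N([n,2n))\le n$, we may work on $\Omega_n\cap\{\max_t|S_t|\le K\sqrt{n\kappa_n}\}$.

We claim that if the block starting at $t$ contains a switch between $m$ and $m'$, then $t$ is regular for this pair. By Lemma \ref{lexp}, both models maximize $Q_t(\cdot)$ up to an error $1$. One of them, say $m$, strictly contains $m''=m\cap m'\in\M$. Hence
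\[
S_t^\top(\Pi_m-\Pi_{m''})S_t\ge2t(\kappa_t-1).
\]
The left side is the squared $F$-distance from $\Pi_mS_t$ to $E_{m''}=E_m\cap E_{m'}$. On $E_m$, the distances to $E_{m''}$ and to $E_{m'}$ are seminorms with the same kernel, so they are equivalent. Since $\Pi_{m'}S_t\in E_{m'}$, we get $|h_t|\ge c\mu$, which proves the claim for large $K$.

Let $N^{(j)}$ be the number of switches in the $j$th active window, and zero if there is no such window. Its first active block starts at a stopping time. Apply (\ref{sand}) and (\ref{wm}) from that time, for each pair of models. With Lemma \ref{lgauss}.2,
\[
\E(N^{(j)})^q\le C\mu^{-q}P(\text{at least $j$ windows are active})\le C\mu^{-q}\kappa_n\pi_ne^{-cj}.
\]
Minkowski's inequality gives 1.

\medskip\noindent(iv) \emph{Proof of 2.} Let the stretch be $\mathcal G$, with $t_0=t$, and let the pair be $(m,m^*)$, with $m\in\M^\circ$. Condition on $\F_t$, along any sequence of pasts such that $Q_t/\lambda_m\to x$ and $S_t/\sqrt{2tk_t}\to Gu$, where $u\in U_m$.

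Within $\mathcal G$, the process $S$ moves by $O_P(\mu^{-1})=o_P(\sqrt{n\kappa_n})$. By Lemma \ref{lgauss}.5, the following hold with probability tending to one, for $K$ large. Every $m'\in\M^+\setminus\{m\}$ has $Q_\cdot(m')\le-c\kappa_n$ throughout $\mathcal G$, all the $t_i$ are regular, and
\[
h_{t_i}=\lambda_m\sqrt{2k_t/t}\,(u+o(1)),\qquad b_{t_i}=\lambda_m(k_t/t)(1+o(1)).
\]
On $\Omega_n$, only $m$ and $m^*$ are then selected, and (\ref{sand}) places $N(\mathcal G)$ between $\sum_i\nu^-_{t_i}$ and $\sum_i\nu^+_{t_i}$. By (\ref{Qinc}) and the invariance principle, $Q_{t_i}/\lambda_m$, indexed by $\tau=i\ell k_t/t$, converges in law to $x+\sqrt2W_\tau-\tau$ on $[0,\tau_0]$, where $\tau_0=T/(c^*\gamma)$.

We now use a discrete Tanaka argument. Let $f_1$ be smooth, even, convex and equal to $|\cdot|$ outside $[-1,1]$. Put $f_\delta=\delta f_1(\cdot/\delta)$ and $\phi=|\cdot|-f_\delta$. The function $\phi$ is $1$-Lipschitz, is bounded by $\delta$ and vanishes outside $[-\delta,\delta]$. At a regular $t'$, the conditional central limit theorem and (\ref{burk}) give
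\[
\E[\phi(Q_{t'}+\Delta_{t'})-\phi(Q_{t'})|\F_{t'}]=v_{t'}\sqrt\ell\,\psi\Big(\frac{Q_{t'}}{v_{t'}\sqrt\ell}\Big)-\frac{v_{t'}^2\ell}2f_\delta''(Q_{t'})+o(\sigma)\rho_{t'}^2+o(\sigma^2).
\]
Replacing $Q_{t'}+\Delta_{t'}$ by $Q_{t'+\ell}$ changes the left side by at most $C\sigma^2\ind_{\{|Q_{t'}|\le2\delta\}}+o(\sigma^2)$. The conditional variance of $\phi(Q_{t'+\ell})$ obeys the same bound. The sum of these bounds over $\mathcal G$ tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$, since the limit process spends no time at $0$. The increments of $\phi(Q_{t_i})$ sum to $O(\delta)$, and $o(\sigma)\sum_i\rho_{t_i}^2=o_P(1)$ by (\ref{occ}). Finally,
\[
\sum_i\frac{v_{t_i}^2\ell}2f''_\delta(Q_{t_i})\ \overset{\mathcal D}{\longrightarrow}\ \lambda_m^2\int_0^{\tau_0}f_\delta''\big(\lambda_m(x+\sqrt2W_\tau-\tau)\big)d\tau ,
\]
and the right side tends to $2\lambda_m\mathcal L^x_{\tau_0}$ as $\delta\to0$. Thus $\sum_iv_{t_i}\sqrt\ell\,\psi\big(Q_{t_i}/(v_{t_i}\sqrt\ell)\big)$ converges in law to $2\lambda_m\mathcal L^x_{\tau_0}$.

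The martingale $\sum_i(\nu_{t_i}^\pm-\E[\nu^\pm_{t_i}|\F_{t_i}])$ has variance $O(\sigma\mu^{-2})=o(x_n^2)$. Since $v_{t_i}\sim2\lambda_m/x_t$, (\ref{bmean}) and (\ref{occ}) give
\[
x_n^{-1}\sum_i\nu_{t_i}^\pm\ \overset{\mathcal D}{\longrightarrow}\ \beta(u)\sqrt\gamma\,\mathcal L^x_{\tau_0}.
\]
By Girsanov's theorem, this limit has no atom in $(0,\infty)$.

It remains to integrate over the past. By Lemmas \ref{lexp} and \ref{lgauss}.3, the contribution of $\{|y_t|>y\}$ is an arbitrarily small multiple of $\pi_n$ for large $y$. The event $\{|y_t|\le y\}$ is contained in the union of the events $\{|Q_t(m)|/\lambda_m\le Cy\}$, $m\in\M^+$. By assertions 4 and 5 of Lemma \ref{lgauss}, these are disjoint up to $o(\pi_n)$. Integrate the conditional limit against the measures of assertion 4, use $\pi_t/\pi_n\to\gamma^{-\alpha/2}$, and let $y\to\infty$.\fin

\noindent{\bf Proof of Lemma \ref{lcross}.}
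(i) \emph{A concentration bound.} We apply the second moment method to the Efron--Stein decomposition, as in the theory of noise sensitivity (see Garban {\it et al.} (2010)). For a finite set $\mathcal I\subset\Z$, let $s_t^{\mathcal I}$ be $s_t$ with the $\varepsilon_i$, $i\in\mathcal I$, replaced by independent copies. Put
\[
V_{\mathcal I}=\sum_{t\in\Z}u^\top(s_t-s_t^{\mathcal I}),\qquad\chi_{\mathcal I}(\omega)=\E\cos(\omega V_{\mathcal I}).
\]
The variable $V_{\mathcal I}$ is symmetric, and is a sum of martingale differences which converges in every $L^p$. The first nonzero term of $V_{\{0\}}$ has variance $2$. Hence $\omega^2/2\le1-\chi_{\{0\}}(\omega)\le C\omega^2$ for $|\omega|\le\omega_0$, where $\omega_0>0$ does not depend on $u$.

For $k\ge2$, replace each $s_t$ by its conditional expectation given the last $\lfloor k/2\rfloor$ innovations. By (\textbf{B2}), this changes $V_{\{0\}}$, $V_{\{k\}}$ and $V_{\{0,k\}}$ by $O(k^{-2})$ in $L^2$. The first two become independent and the third becomes their sum. Since $|\cos x-\cos x'|\le|x-x'|(|x|+|x'|)$, we get $|\chi_{\{0,k\}}-\chi_{\{0\}}^2|\le C\omega^2(1+k)^{-2}$. This bound is trivial for $k=0,1$.

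Let $P_i$ be the projection which integrates out $\varepsilon_i$, and let $\mathcal A=\sum_{i\in\mathcal I}(1-P_i)$. The $P_i$ commute, and $P_{\mathcal I}=\prod_{i\in\mathcal I}P_i$ projects on $\ker\mathcal A$. So, if $\|f\|_2=1$ and $a_f=\langle f,\mathcal Af\rangle$, then $a_f^2\|P_{\mathcal I}f\|_2^2\le\|(\mathcal A-a_f)f\|_2^2$. Take $f=\exp(i\omega\sum_{|t|\le k}u^\top s_t)$ and let $k\to\infty$. Then $\|P_{\mathcal I}f\|_2^2\to\chi_{\mathcal I}(\omega)$, so that $\chi_{\mathcal I}\ge0$. For an interval $\mathcal I$ of length $L$, we obtain
\[
L^2(1-\chi_{\{0\}})^2\chi_{\mathcal I}\le\sum_{i,j\in\mathcal I}\big(\chi_{\{i,j\}}-\chi_{\{0\}}^2\big)\le CL\omega^2 .
\]
Thus $\chi_{\mathcal I}(\omega)\le\min\{1,C/(L\omega^2)\}$ on $[-\omega_0,\omega_0]$. The triangle function $(1-|\omega|/\omega_0)^+$ has a nonnegative Fourier transform, so translating it cannot increase its integral against $\chi_{\mathcal I}$. Hence, for each $K_1$,
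\begin{equation}\label{chi}
\int_{|\omega|\le K_1}\chi_{\mathcal I}(\omega)\,d\omega\le C_{K_1}L^{-1/2}.
\end{equation}
For $L\le\ell$, the analogous function $\bar\chi_L$ built from $\bar s$ differs from $\chi_{\mathcal I}$ by $O(n^{-A})$ on $[-K_1,K_1]$. It therefore satisfies (\ref{chi}) too.

\medskip\noindent(ii) \emph{Factorization and proof of 1.} Let $g\le L\le\ell$. As in Berkes {\it et al.} (2014), we create independence by freezing innovations: condition on all of them except those in $(L,2L]\cup(4L,5L]$. The conditional expectation of $e^{i\omega u^\top S_{7L}}$ is a unimodular factor times a product $\Psi_1\Psi_2$. The variables $\Psi_1$ and $\Psi_2$ are functions of the innovations in $(0,3L]$ and $(3L,6L]$, and $\E|\Psi_1|^2=\E|\Psi_2|^2=\bar\chi_L(\omega)$. Thus, for every integrable function $Z$ of $(\bar s_t)_{t>7L}$,
\begin{equation}\label{fact}
\big|\E[e^{i\omega u^\top S_{7L}}Z\,|\,\F_0]\big|\le\bar\chi_L(\omega)\,\E|Z| .
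\end{equation}

We use Selberg's functions (see Vaaler (1985)). The indicator of any closed interval has a continuous majorant and a continuous minorant, at $L^1$ distance $2\pi/K_1$ from it, whose Fourier transforms vanish outside $[-K_1,K_1]$. They are sums of two translates of fixed functions, and depend uniformly continuously in $L^1$ on the endpoints. Let $f(\cdot;\xi)$ be either of them, for the interval with centre $-\xi/2$ and length $(|\xi|+2\eta)^+$. Put $\tilde f(\omega;\xi)=\int f(x;\xi)e^{-i\omega x}dx$, so that $|\tilde f|\le|\xi|+2|\eta|+2\pi/K_1$.

Take $K_1=1$ and $L=\lfloor j/7\rfloor$. By Fourier inversion, (\ref{fact}) and (\ref{chi}), an index $j\ge7g$ is counted in $\mathcal N(\eta)$ with conditional probability at most $C(1+|\eta|)/\sqrt j$. This is uniform in $y$, and so it holds from any intermediate time. The conditional expectation of the remaining count is therefore always at most $7g+C(1+|\eta|)\sqrt\ell$. Expanding the $q$th power gives 1.

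\medskip\noindent(iii) \emph{Low frequencies.} Fix $\rho\in(0,\frac12)$ and $K_1,K_2>1$, and take $L=\lfloor\rho\ell/7\rfloor$. By (ii), the indices $j<7L$ contribute $O(g+\sqrt{\rho\ell})$ to $\E[\mathcal N(\eta)|\F_0]$. The contribution of the others lies between the two values of
\begin{equation}\label{four}
\frac1{2\pi}\int_{|\omega|\le K_1}e^{i\omega y}\,\E\Big[\sum_{7L\le j<\ell}e^{i\omega(u^\top S_j-\varrho j)}\tilde f(\omega;\xi_{j+1})\,\Big|\,\F_0\Big]d\omega .
\end{equation}
For $|\omega|\le K_2/\sqrt\ell$, we have $\omega\varrho j=o(1)$, and we may replace $S_j$ by $S_{j-g}-S_g$. This variable, $\xi_{j+1}$ and $\F_0$ are independent. By the central limit theorem, this range contributes
\begin{equation}\label{low}
\sqrt\ell\,\Big\{\E\tilde f(0;\xi_1)\int_\rho^1\frac1{2\pi}\int_{|\omega|\le K_2}e^{i\omega y/\sqrt\ell-\omega^2\tau/2}\,d\omega\,d\tau+o(1)\Big\}.
\end{equation}

\noindent(iv) \emph{High frequencies.} Here the drift replaces a non-lattice condition, through an argument of Wiener--Wintner type. Let $\mathsf T$ be the shift of the innovations and $\ell'=\ell-7L\ge\ell/2$. Define a unitary operator and an ergodic average by
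\[
\mathcal U_nZ=e^{i\omega(u^\top s_1-\varrho)}Z\circ\mathsf T,\qquad A_n=\frac1{\ell'}\sum_{j<\ell'}\mathcal U_n^j\tilde f(\omega;u^\top s_1).
\]
By (\ref{fact}) and (\ref{chi}), the range $K_2/\sqrt\ell\le|\omega|\le K_1$ contributes at most $C_{K_1}\sqrt{\ell/\rho}\,(\sup\|A_n\|_2+o(1))$ to (\ref{four}). The supremum is over this range and over $u,\varrho$. We claim that
\begin{equation}\label{ww}
\limsup_n\ \sup\|A_n\|_2\le C_{K_1}K_2^{-1/2}.
\end{equation}

It suffices to consider sequences along which $\omega$ and $u$ converge. Then $\omega u\to v$ for some $v$, and $\tilde f(\omega;u^\top s_1)\to Z_0$ in $L^2$. Also $\mathcal U_n$ converges strongly to the operator $\mathcal UZ=e^{iv^\top s_1}Z\circ\mathsf T$. For any unitary operator and $k\le\ell'$, cutting into pieces of length $k$ shows that the average of $\ell'$ iterates of $Z$ has norm at most that of the average of $k$ iterates, plus $k\|Z\|_2/\ell'$.

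If $\mathcal U$ has no nonzero fixed vector, take $k$ fixed and large. The mean ergodic theorem then gives $\|A_n\|_2\to0$.

Otherwise $\mathcal Uf_0=f_0$, with $|f_0|=1$ by ergodicity. Put $\delta_n=\omega u-v$, which tends to $0$. Then $\mathcal U_n(f_0Z)=f_0\mathcal V_nZ$, where $\mathcal V_nZ=e^{i(\delta_n^\top s_1-\omega\varrho)}Z\circ\mathsf T$. The operators $\mathcal V_n$ converge strongly to the shift, so the preceding argument disposes of the centred part of $Z_0/f_0$. It remains to bound the average of the $\mathcal V_n^j1$.

Let $\vartheta_n=i\omega\varrho+\delta_n^\top G\delta_n/2$, which tends to $0$. If $v\ne0$, then $\ell|\vartheta_n|\ge c\ell\mu\to\infty$, because $\ell\mu\sim\sqrt{\kappa_n}$. If $v=0$, then $\ell|\vartheta_n|\ge\ell\omega^2/2\ge K_2^2/2$. In both cases, $k=\lfloor K_2/|\vartheta_n|\rfloor$ tends to infinity and eventually satisfies $k/\ell'\le4/K_2$. Since $\sqrt k\,\delta_n$ is bounded, the central limit theorem gives $\E\,\mathcal V_n^j1=e^{-j\vartheta_n}+o(1)$, uniformly for $j\le k$. Along a subsequence, $\vartheta_n/|\vartheta_n|\to\vartheta$ with $\operatorname{Re}\vartheta\ge0$, and
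\[
\Big\|\frac1k\sum_{j<k}\mathcal V_n^j1\Big\|_2^2\longrightarrow2\operatorname{Re}\int_0^1(1-\tau)e^{-K_2\vartheta\tau}d\tau\le\frac4{K_2},
\]
by integration by parts. This proves (\ref{ww}).

In (\ref{low}) and (\ref{ww}), let successively $n\to\infty$, $K_2\to\infty$, $K_1\to\infty$ and $\rho\to0$. Assertion 2 follows.\fin

\end{document}
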